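\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\sever}{\textsc{Sever}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\fbar}{\bar f}
\newcommand{\fhat}{\hat f}
\newcommand{\avg}{\widehat{\nabla}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Cov}{Cov}

\title{\sever{} in One Inequality:\\ A Short Analysis of Robust Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

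\begin{document}
\maketitle

\begin{abstract}
A few coordinated outliers can ruin a model trained in high dimensions. The \sever{} algorithm of Diakonikolas, Kamath, Kane, Li, Steinhardt, and Stewart protects a black-box learner from such outliers by filtering gradients. Their main theorem says that it finds an approximate critical point of the true objective, with an error that does not depend on the dimension. We give a self-contained proof of this theorem in about a page. One application of Cauchy--Schwarz yields a linear inequality among three sums of squares, and this inequality shows both that the filter makes progress and that the output is accurate. A short induction finishes the proof. The constants are explicit: with the threshold of the original analysis, a $\gamma$-approximate learner, gradient covariance at most $\sigma^2 I$, and a fraction $\eps\le 1/21$ of outliers, the error is at most $\gamma+21\sigma\sqrt{\eps}$ with probability at least $9/10$.
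\end{abstract}

\section{Introduction}

Training sets often contain points that should not be there. Some come from faulty measurements, and others are planted by an attacker. In high dimensions such points can move the learned model a long way even though none of them looks unusual.

\sever{} \cite{Sever} is a general defense. It fits a model, finds the direction in which the gradients of the training points vary most, discards points that are extreme in that direction, and fits again. Its main theorem requires no convexity. If the good gradients have covariance at most $\sigma^2I$, then an $\eps$-fraction of arbitrary outliers costs only $O(\sigma\sqrt\eps)$ in the quality of the critical point that is found.

The known analyses of this kind of filter are built in several stages. They compare the means of the good points, the retained points, and the points common to both, and then use these comparisons to control the outlier scores. This suggests a question: \emph{can the whole guarantee be read off from a single estimate?}

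We show that it can. The resulting proof is:
\begin{itemize}
\item {\bf Short:} it consists of one lemma about real numbers and one induction. Section~\ref{sec:analysis} contains all of it.
\item {\bf Elementary:} it uses Cauchy--Schwarz once, together with linearity of expectation. It needs no stability or resilience lemma, no total variation estimate, and no martingale theory.
\item {\bf General:} it applies to the original randomized algorithm, to non-convex and constrained problems, and to a covariance bound that varies over the domain. It covers a larger range of $\eps$ than the original proof.
\end{itemize}

The idea is to keep scoring the good points after the algorithm has discarded them. One would expect to need a separate estimate for the effect of losing these points. However, their total score appears on both sides of our inequality, with the larger coefficient on the side that we are bounding, so the inequality controls it at no extra cost.

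\subsection{Comparison to Prior Work}

Spectral filtering was introduced in \cite{DKK16}, which also measures progress by the symmetric difference between the retained set and the good set. The filter with a random threshold comes from \cite{DKK17}; see \cite{DK19} for a survey.

The proof in \cite[Appendix B]{Sever} has three parts. A first lemma shows that the filter removes mostly outliers, by a case analysis on the distance between two means. A second lemma bounds the final error, by splitting it into three sums and estimating each one. A maximal inequality for supermartingales then joins the two. Later adaptations of \sever{} keep this outline \cite{ZCZS21,RS21}.

The simplest earlier analyses that we know, and the closest to ours, concern mean estimation with a filter that lowers weights instead of deleting points. They appear in Steinhardt's thesis and lecture notes \cite{Ste18,Ste19}, in Zhu, Jiao, and Steinhardt \cite{ZJS20}, and in Hopkins, Li, and Zhang \cite[Appendix E]{HLZ20}. The last two tolerate every $\eps<1/2$. In outline, this approach has three steps.
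\begin{enumerate}
\item Convert the invariant of the filter into a bound $\alpha$ on the total variation distance between the good distribution $p$ and the current normalized distribution $q$.
\item Prove a lemma comparing means, such as $\|\mu_p-\mu_q\|_2\le\sqrt{\alpha/(1-\alpha)}\,(\|\Sigma_p\|^{1/2}+\|\Sigma_q\|^{1/2})$ \cite[Lemma 2.2]{ZJS20}. The usual proof compares each mean with the mean of the common part of $p$ and $q$.
\item Insert such a comparison into a bias--variance decomposition to bound the scores of the good points.
\end{enumerate}
A maximal inequality must be added to handle the random threshold of \sever{}. Analyses by regret bounds or mirror descent \cite{HLZ20,ORT26} treat different algorithms, and also rely on a lemma like the one in step~2.

Our proof omits step~1, because it works with unnormalized sums. It replaces step~2 by one line, in which neither covariance bound is used and no intermediate mean appears. The bias--variance decomposition then gives a linear inequality that yields progress and accuracy together.

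The individual tools are not new. Applying Cauchy--Schwarz on the set where two samples disagree, and absorbing a term afterwards, is the familiar identifiability argument behind sum-of-squares estimators \cite{HL18,KSS18}. Our potential function is the one in \cite{Sever}, and our induction is the finite form of Ville's maximal inequality \cite{Vil39}, applied directly to the failure probability. What we add is the observation that inequality \eqref{eq:key} below is all that the analysis needs.

\section{Framework and Algorithm}

We recall the setting of \cite{Sever} and then state the theorem.

\subsection{Formal Setting}

Let $\dom\subseteq\R^d$ be closed. The training losses $f_1,\dots,f_n:\dom\to\R$ and the unknown target $\fbar:\dom\to\R$ are differentiable and bounded below. We write $[n]=\{1,\dots,n\}$, and $S\sd G$ for the symmetric difference of two sets.

\begin{definition}[Approximate critical points and learners]
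A unit vector $u$ is \emph{feasible} at $w\in\dom$ if $w+tu\in\dom$ for arbitrarily small $t>0$. The point $w$ is a \emph{$\gamma$-approximate critical point} of $f$ if $u\cdot\nabla f(w)\ge-\gamma$ for every feasible $u$. A \emph{$\gamma$-approximate learner} $\sL$ takes a finite list of losses and returns a $\gamma$-approximate critical point of their average.
\end{definition}

\begin{assumption}\label{ass:good}
Let $0<\eps<1/2$ and $\sigma:\dom\to[0,\infty)$. There is an unknown set $G\subseteq[n]$ of \emph{good} indices, of size $N\ge(1-\eps)n$, such that for every $w\in\dom$:
\begin{itemize}
\item[(i)] $\Cov_{i\in G}[\nabla f_i(w)]\preceq\sigma(w)^2I$, where $i$ is uniform on $G$;
\item[(ii)] $\|\nabla\fhat(w)-\nabla\fbar(w)\|_2\le\sigma(w)\sqrt\eps$, where $\fhat=\frac1N\sum_{i\in G}f_i$.
\end{itemize}
\end{assumption}

A constant $\sigma$ gives the hypothesis of the main theorem in \cite[Section 2.2]{Sever}. The version in \cite[Assumption B.1]{Sever} takes $\sigma(w)=\sigma_0+\sigma_1\|w^*-w\|_2$, where $w^*$ minimizes $\fbar$. It bounds the second moment about $\nabla\fbar(w)$, which implies (i). If only an upper bound on $\sigma$ is known, that bound also satisfies the assumption and can be used instead.

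\subsection{Algorithm and Theory}

Algorithm~\ref{alg:sever} is \sever{} with its filter written inline. The constant $c$ sets the stopping threshold.

\begin{algorithm}[ht]
\caption{\sever$(f_1,\dots,f_n,\sL,\sigma)$, from \cite{Sever}}
\label{alg:sever}
\begin{algorithmic}[1]
\STATE $S\gets[n]$.
\WHILE{$S\neq\emptyset$}
\STATE $w\gets\sL(\{f_i\}_{i\in S})$ and $\avg\gets\frac1{|S|}\sum_{i\in S}\nabla f_i(w)$.
\STATE $v\gets$ a unit vector maximizing $\sum_{i\in S}\big(v\cdot(\nabla f_i(w)-\avg)\big)^2$, that is, a top singular vector.
\STATE $\tau_i\gets\big(v\cdot(\nabla f_i(w)-\avg)\big)^2$ for $i\in S$, and $\tau_{\max}\gets\max_{i\in S}\tau_i$.
\STATE If $\sum_{i\in S}\tau_i\le c\,\sigma(w)^2|S|$, stop and return $w$.
\STATE Otherwise pick $T$ uniformly in $[0,\tau_{\max}]$ and set $S\gets\{i\in S:\tau_i<T\}$.
\ENDWHILE
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

An iteration that does not stop deletes every index of maximum score, so there are at most $n$ iterations.

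\paragraph{Theoretical Guarantees.} The following is the main theorem of \cite{Sever}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:good} hold with $\eps\le1/21$, let $\sL$ be a $\gamma$-approximate learner, and let $c\ge8$. With probability at least $9/10$, \sever{} returns a point $w$ that is a $(\gamma+C\sigma(w)\sqrt\eps)$-approximate critical point of $\fbar$. Here $C=1+\sqrt{10.5\,(3c+2)}$, which is less than $21$ when $c\le12$.
\end{theorem}

The usual consequence for convex objectives follows.

\begin{corollary}\label{cor:convex}
In Theorem~\ref{thm:main}, suppose also that $\sigma$ is constant, that $\dom$ and $\fbar$ are convex, and that $w^*$ minimizes $\fbar$ on $\dom$. Put $\eta=\gamma+C\sigma\sqrt\eps$. With probability at least $9/10$:
\begin{itemize}
\item[(i)] if $\dom$ lies in a ball of radius $r$, then $\fbar(w)-\fbar(w^*)\le2r\eta$;
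\item[(ii)] if $\fbar$ is $\xi$-strongly convex, then $\fbar(w)-\fbar(w^*)\le\eta^2/(2\xi)$.
\end{itemize}
\end{corollary}

\paragraph{The Stopping Rule.} The pseudocode in \cite{Sever} prints the test as $\sum_i\tau_i\le c\sigma$, for an unspecified $c>1$. This is a misprint: given many clean gradients equal to $\pm\sigma$ in equal numbers, it would delete them all. The proof there in effect compares the \emph{average} score with $12\sigma^2$, which is Algorithm~\ref{alg:sever} with $c=12$. Appendix~\ref{app:constants} shows that any $c>1$ works for small enough $\eps$.

\paragraph{The Range of $\eps$.} The original statement leaves implicit that $\eps$ is small. Its proof uses $|S|\ge2n/3$ and guarantees $|S|\ge(1-11\eps)n$, so as written it covers $\eps\le1/33$. Some restriction is necessary, because the conclusion is false for $\eps>1/4$ (Appendix~\ref{app:example}). With a deterministic variant of the filter, our argument covers all $\eps<1/2$ (Appendix~\ref{app:soft}).

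\subsection{Overview of the Analysis}

Project all $n$ gradients onto one direction, and center them at the mean of the retained set $S$. Let $a$, $b$, and $\ell$ be the sums of squares of the retained good points, the retained bad points, and the lost good points. The filter makes progress if $a\le b$.

Since the sum over $S$ is zero, the sum over $G$ is determined by the few points of $S\sd G$. The squared bias is therefore controlled by $b+\ell$. On the other hand, $a+\ell$ is the sum of squares over $G$, which is a variance term plus a squared bias term. Together these give
\[
a+\ell\ \le\ N\sigma^2+\tfrac12(b+\ell).
\]
If the total score $a+b$ is large, this forces $a\le b$. If the total score is small, it bounds $\ell$, and hence the bias.

\section{General Analysis of \sever{}}\label{sec:analysis}

We need one lemma.

\begin{lemma}\label{lem:key}
Let $S,G\subseteq[n]$ satisfy $|G|=N>0$ and $|S\sd G|=\delta N$ with $\delta\le1/2$. Let $x_1,\dots,x_n$ be real numbers that sum to zero over $S$, and that have mean $m$ and variance at most $\sigma^2$ over $G$. Put
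\[
a=\sum_{i\in S\cap G}x_i^2,\qquad b=\sum_{i\in S\setminus G}x_i^2 .
\]
Then for every $c\ge8$:
\begin{itemize}
\item[(i)] if $a+b>c\sigma^2|S|$, then $a\le b$;
\item[(ii)] if $a+b\le c\sigma^2|S|$, then $m^2\le(3c+2)\,\delta\sigma^2$.
\end{itemize}
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:key}}]
Let $K=10\eps n$. Since $N\ge20n/21$, we have $K/N\le10.5\,\eps\le1/2$. Say that a run \emph{fails} unless it returns a point as in the theorem. We prove by induction on $|S|$ that, once the algorithm has reached the set $S$, and whatever happened earlier,
\begin{equation}\label{eq:claim}
\Pr[\text{the run fails}]\le\frac{|S\sd G|}{K}.
\end{equation}
For $S=[n]$ the right side is at most $1/10$, which is the theorem.

If $|S\sd G|\ge K$ there is nothing to prove, and this includes $S=\emptyset$. Otherwise $\delta=|S\sd G|/N\le10.5\,\eps\le1/2$. Condition on the $w$ and $v$ of this iteration, and write $\sigma=\sigma(w)$. For any unit vector $u$, Assumption~\ref{ass:good}(i) lets us apply the lemma to
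\[
x_i=u\cdot(\nabla f_i(w)-\avg)\quad(i\in[n]),\qquad\text{with}\qquad m=u\cdot(\nabla\fhat(w)-\avg).
\]
By the choice of $v$ we have $a+b\le\sum_{i\in S}\tau_i$, with equality for $u=v$.

\emph{Suppose that the algorithm stops.} Then part (ii) of the lemma applies to every $u$, so $\|\nabla\fhat(w)-\avg\|_2\le(C-1)\sigma\sqrt\eps$. By Assumption~\ref{ass:good}(ii), $\|\nabla\fbar(w)-\avg\|_2\le C\sigma\sqrt\eps$. The learner guarantees $u\cdot\avg\ge-\gamma$ for every feasible $u$, and so $u\cdot\nabla\fbar(w)\ge-\gamma-C\sigma\sqrt\eps$. The run does not fail.

\emph{Suppose that the algorithm filters,} producing $S'\subsetneq S$. Take $u=v$, so that $x_i^2=\tau_i$ on $S$ and part (i) of the lemma gives $a\le b$. Each $i\in S$ is deleted with probability $\tau_i/\tau_{\max}$. Deleting a good index increases $|S\sd G|$ by one, and deleting a bad index decreases it by one. By the induction hypothesis,
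\[
\Pr[\text{the run fails}]\le\frac{\E|S'\sd G|}{K}=\frac{|S\sd G|+(a-b)/\tau_{\max}}{K}\le\frac{|S\sd G|}{K}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:key}}]
Let $\ell=\sum_{i\in G\setminus S}x_i^2$. Since the sum over $S$ vanishes, $Nm=\sum_{i\in G\setminus S}x_i-\sum_{i\in S\setminus G}x_i$. The right side has $\delta N$ terms, whose squares add up to $b+\ell$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
Nm^2\le\delta(b+\ell).
\end{equation}
Hence $a+\ell=\sum_{i\in G}x_i^2\le N\sigma^2+Nm^2\le N\sigma^2+\frac12(b+\ell)$, that is,
\begin{equation}\label{eq:key}
\boxed{\,2a+\ell\le2N\sigma^2+b\,.}
\end{equation}
Note also that $N/2\le|S|\le3N/2$.

In case (i) we have $4N\sigma^2\le a+b$. So \eqref{eq:key} gives $2a\le\frac12(a+b)+b$, which says $a\le b$.

In case (ii) we have $2b\le3cN\sigma^2$. So \eqref{eq:key} gives $b+\ell\le2N\sigma^2+2b\le(3c+2)N\sigma^2$, and \eqref{eq:cs} finishes the proof.
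\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}

Let $w$ be an $\eta$-approximate critical point of $\fbar$, and let $t=\|w^*-w\|_2$. We may assume $t>0$. Since $\dom$ is convex, $(w^*-w)/t$ is feasible at $w$. Taking $\xi=0$ in case (i), we get
\[
\fbar(w)-\fbar(w^*)\le-(w^*-w)\cdot\nabla\fbar(w)-\tfrac\xi2t^2\le\eta t-\tfrac\xi2t^2 .
\]
This is at most $2r\eta$ in case (i), and at most $\eta^2/(2\xi)$ in case (ii). \qed

\section{Discussion}

The guarantee for \sever{} rests on inequality \eqref{eq:key}. Since Lemma~\ref{lem:key} concerns a single iteration, it does not matter that the gradients change whenever the learner is called. We mention two matters that the proof does not address.

\paragraph{Sample complexity.} Theorem~\ref{thm:main}, like the original, starts from a deterministic assumption. How many samples make this assumption hold is a separate question. It is studied in \cite{Sever}, and \cite{GLZW25} correct that bound and obtain better rates with other algorithms.

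\paragraph{More outliers.} With a suitable threshold, the randomized algorithm succeeds with probability $9/10$ for every fixed $\eps<1/11$ (Appendix~\ref{app:constants}). It does not do so for $\eps>1/4$. We have not determined the exact boundary.

\appendix
\section*{Appendix}

Nothing below is needed for Theorem~\ref{thm:main}. Appendix~\ref{app:constants} repeats the proof with free constants, Appendix~\ref{app:soft} applies it to a deterministic filter, and Appendix~\ref{app:example} shows that the randomized filter requires a bound on $\eps$.

\section{Analysis of \sever{} for Other Constants}\label{app:constants}

Fix $c>1$ and $\delta\in(0,1)$ with $c(1-\delta)>1$, and put
\[
\theta=\frac1{c(1-\delta)}<1,\qquad\kappa=\max\Big\{1,\frac{\theta+\delta}{1-\theta}\Big\}.
\]
Note that $\kappa=1$ when $c\ge2/(1-\delta)^2$.

\begin{proposition}\label{prop:constants}
Let Assumption~\ref{ass:good} hold, let $\sL$ be $\gamma$-approximate, and let $p\in(0,1)$ satisfy $\kappa\eps/(1-\eps)\le p\delta$. With probability at least $1-p$, \sever{} returns a $(\gamma+O(\sigma(w)\sqrt{\eps/p}))$-approximate critical point $w$ of $\fbar$. The implied constant depends only on $c$ and $\delta$.
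\end{proposition}

For $p=1/10$, this covers every $c>1$ once $\eps$ is small enough. Taking $\delta=10\eps/(1-\eps)$ and $c\ge2/(1-\delta)^2$, it also covers every $\eps<1/11$.

We state the corresponding lemma with weights, so that it can be used again in Appendix~\ref{app:soft}. For $s\in[0,1]^n$, let $|s|=\sum_is_i$ and $D(s)=\sum_i|\mathbf 1_G(i)-s_i|$.

\begin{lemma}\label{lem:weighted}
Suppose that $D(s)\le\delta N$. Let $x_1,\dots,x_n$ satisfy $\sum_is_ix_i=0$, and have mean $m$ and variance at most $\sigma^2$ over $G$. Put $a=\sum_{i\in G}s_ix_i^2$ and $b=\sum_{i\notin G}s_ix_i^2$.
\begin{itemize}
\item[(i)] If $a+b>c\sigma^2|s|$, then $a\le\kappa b$.
\item[(ii)] If $a+b\le c\sigma^2|s|$, then $m^2\le\frac{1+2c}{1-\delta}\cdot\frac{D(s)}N\,\sigma^2$.
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:constants} assuming Lemma~\ref{lem:weighted}}]
Let $\Phi(S)=|G\setminus S|+\kappa|S\setminus G|$ and $K=\kappa\eps n/p$. Then $\Phi([n])\le pK$ and $K/N\le\min\{\delta,2\kappa\eps/p\}$. We show by induction on $|S|$, as for \eqref{eq:claim}, that the failure probability from $S$ is at most $\Phi(S)/K$.

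This is trivial if $\Phi(S)\ge K$, which includes $S=\emptyset$. Otherwise $D(\mathbf 1_S)\le\Phi(S)<K$, so the lemma applies to $s=\mathbf 1_S$ and $x_i=u\cdot(\nabla f_i(w)-\avg)$ for every unit $u$. If the algorithm stops, part (ii) and Assumption~\ref{ass:good}(ii) give $\|\nabla\fbar(w)-\avg\|_2=O(\sigma(w)\sqrt{\eps/p})$, and the run succeeds. If it filters, part (i) with $u=v$ gives $\E\Phi(S')=\Phi(S)+(a-\kappa b)/\tau_{\max}\le\Phi(S)$, and the induction hypothesis applies to $S'$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:weighted}}]
Let $\ell=\sum_{i\in G}(1-s_i)x_i^2$. Cauchy--Schwarz applied to $Nm=\sum_i(\mathbf 1_G(i)-s_i)x_i$ gives $N^2m^2\le D(s)(b+\ell)$. Hence
\[
a+\ell\le N\sigma^2+\delta(b+\ell).
\]
Also $(1-\delta)N\le|s|\le2N$. In case (i), $N\sigma^2\le\theta(a+b)$. So $a\le\theta(a+b)+\delta b$, and thus $a\le\kappa b$. In case (ii), $(1-\delta)(b+\ell)\le N\sigma^2+b\le(1+2c)N\sigma^2$, and we substitute this into the bound on $N^2m^2$.
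\end{proof}

\section{An Alternative Algorithm: Filtering with Weights}\label{app:soft}

Replacing the random deletion by its expectation gives the soft filter of \cite{Ste18}. For mean estimation it is known to tolerate every $\eps<1/2$ \cite{ZJS20,HLZ20}. We check that the same inequality recovers this in the present setting.

Set $\delta=\eps/(1-\eps)$ and $c=2/(1-\delta)^2$, so that $\kappa=1$. Start with $s=(1,\dots,1)$ and repeat the following steps, where $S$ denotes the support of $s$.
\begin{enumerate}
\item Run $\sL$ on the losses $(|S|s_i/|s|)f_i$, $i\in S$, to obtain $w$. Put $\avg=\sum_is_i\nabla f_i(w)/|s|$.
\item Put $\tau_i=(v\cdot(\nabla f_i(w)-\avg))^2$, where the unit vector $v$ maximizes $\sum_is_i\tau_i$.
\item If $\sum_is_i\tau_i\le c\,\sigma(w)^2|s|$, return $w$. Otherwise multiply $s_i$ by $1-\tau_i/\tau_{\max}$ for each $i\in S$, where $\tau_{\max}=\max_{i\in S}\tau_i$.
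\end{enumerate}

\begin{proposition}
Let Assumption~\ref{ass:good} hold with any $\eps<1/2$, and let $\sL$ be $\gamma$-approximate. Within $n$ iterations, this algorithm always returns a $\big(\gamma+4\sigma(w)\sqrt\eps/(1-2\eps)^{3/2}\big)$-approximate critical point $w$ of $\fbar$.
\end{proposition}

\begin{proof}
Initially $D(s)=n-N\le\delta N$. While $D(s)\le\delta N$, an update changes $D(s)$ by $(a-b)/\tau_{\max}$, which is at most zero by Lemma~\ref{lem:weighted}(i) in the direction $v$. So $D(s)\le\delta N$ throughout, and in particular $s\neq0$. Each update shrinks the support, so the algorithm stops within $n$ iterations. At that point, Lemma~\ref{lem:weighted}(ii) applies in every direction. Since $\delta/(1-\delta)=\eps/(1-2\eps)$ and $c\le2/(1-2\eps)^2$, it gives
\[
\|\nabla\fhat(w)-\avg\|_2^2\le\frac{5\,\eps\,\sigma(w)^2}{(1-2\eps)^3}.
\]
Assumption~\ref{ass:good}(ii), the guarantee of the learner, and $1+\sqrt5<4$ complete the proof.
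\end{proof}

\section{A Limit on the Fraction of Outliers}\label{app:example}

\begin{proposition}
Let $1/4<\eps<1/2$, $c>1$, and $M\ge\sqrt c$. There is an instance satisfying Assumption~\ref{ass:good} with $\sigma=1$ on which \sever{}, run with an exact learner, returns a point $w$ with $|\nabla\fbar(w)|=M$ with probability at least $1/9$.
\end{proposition}

\begin{proof}
Take $\dom=\R$, $\fbar(w)=w^2/2$, and $f_i(w)=(w-z_i)^2/2$. There are $3k$ good points with $z_i=0$, $k$ outliers with $z_i=4M$, and one outlier with $z_i=M$. For large $k$ the fraction of outliers is at most $\eps$. The assumption then holds because every good loss equals $\fbar$.

The learner first returns the mean $w=M$. The three kinds of points have scores $M^2$, $9M^2$, and $0$. The average score is $12kM^2/(4k+1)>c$, so the algorithm filters. With probability $1/9$ we have $0<T\le M^2$, and only the outlier at $M$ survives. The next iteration returns $w=M$.
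\end{proof}

Since $M$ is arbitrary and $1/9>1/10$, no bound of the form in Theorem~\ref{thm:main} holds for $\eps>1/4$.

\end{document}
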